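\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MS}{\mathrm{MSCBE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Forgetting in Bellman Error Centering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellman error centering subtracts a moving average of past TD errors from the current one. Its on-policy convergence theorem assumes independent samples and a vanishing averaging rate. We determine what remains of that theorem along a trajectory when the average forgets at a fixed rate. For every constant rate $\beta$, on-policy \emph{tabular} value-based reward centering has unbounded error over problems with rewards $\pm1$, whichever constant step size is used for the values. Simple reward centering stays bounded. We then treat all nonincreasing averaging weights $w_k$ that sum to one. At the fixpoint, the worst-case ratio of the mean squared centered Bellman error to the variance of the TD noise is exactly $\sum_{k\ge1}u_k^2$, where $u$ is the renewal sequence of $w$. Thus weights of order $k^{-p}$ are safe on all tabular problems if and only if $p<3/2$. For a constant rate and any given chain, the worst ratio is exactly $\beta^2$ times the largest integrated autocorrelation time. With linear features no choice of weights is safe, even on four states.
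\end{abstract}

\section{Introduction}

Agents in continuing reinforcement learning (RL) tasks learn from one long stream of experience. Their value functions often contain a large offset that is common to all states and irrelevant to decisions. Subtracting a learned scalar baseline removes this offset and can speed up learning considerably. Since the offset changes as the agent learns, the baseline is usually made to forget old data.

For the average reward criterion, \citet{schwartz1993} used such a baseline in R-learning. \citet[Section 10.3]{sutton2018} update it from the temporal-difference (TD) error with a constant step size. \citet{wan2021} developed differential TD learning on the same principle. \citet{blaser2026} proved its on-policy convergence with ordinary vanishing step sizes, and \citet{antrobius2026} showed that it can be unstable off-policy.

For the discounted criterion, \citet{naik2024} introduced simple reward centering (SRC) and value-based reward centering (VRC). \citet{sakha2026} analyzed the related relative TD method with linear features and vanishing step sizes. \citet{chen2025} observed that the baseline of VRC averages TD errors rather than rewards. From this they derived the centered TD algorithm (CTD) and the mean squared centered Bellman error (MSCBE). They proved that on-policy CTD converges to the centered TD fixpoint if the transitions are independent and the baseline step sizes satisfy $\sum_t\beta_t^2<\infty$. Their experiments take $\beta$ from a grid of fixed values between $0.0005$ and $0.5$.

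The closest results on constant step sizes concern general linear stochastic approximation. \citet{huo2022} showed that Markovian data cause a bias proportional to the step size. For reversible chains they bounded its coefficient by a multiple of the inverse spectral gap. \citet{kwon2024} showed that with two time scales the slow iterate inherits a bias of order $\beta$ from the fast one. Their expansion has problem-dependent constants and requires $\beta$ to be small relative to the inverse mixing time. A bias of order $\beta$ is therefore to be expected in CTD.

These works leave three questions open. (1) Does CTD converge along a trajectory when $\beta$ is fixed and not small relative to the mixing of the chain? (2) Tabular TD has an error bound that holds for all chains at once. Does tabular centering have one? (3) If not, would another way of averaging the TD errors restore it?

\textbf{Our contributions} answer these questions.
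(1) We prove convergence for nonincreasing averaging weights and arbitrary linear features (Theorem~\ref{thm:conv}).
(2) We compute the exact worst-case tabular error of every such average (Theorem~\ref{thm:main}). It is infinite for all exponential averages and sliding windows, and the threshold for power laws is $k^{-3/2}$. For a constant $\beta$ we also obtain the exact worst case on each chain (Theorem~\ref{thm:chain}).
(3) We construct an average whose worst-case error is optimal for its half-life, up to a constant factor (Theorem~\ref{thm:best}).
(4) We show that the lower bound does not depend on a separation of time scales (Theorem~\ref{thm:clock}), and that with linear features it applies to all of these averages (Lemma~\ref{lem:features}).

\section{Background}

\subsection{Markov Decision Process}

Fix a discount factor $\gamma\in(0,1)$. A \emph{problem} is a finite Markov decision process together with a policy $\pi$, which is both followed and evaluated. Its state transition matrix $P$ is irreducible. It is also aperiodic, except for the clocked problems of Section~\ref{sec:clock}. The trajectory starts from the stationary distribution $d$, and we extend it to negative times when convenient. The reward is $r_{t+1}=r(s_t,a_t,s_{t+1})$, its conditional mean is $R(s_t)$, and $V^\pi=(I-\gamma P)^{-1}R$.

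For functions of a state or of a transition $(s,a,s')$, let $\ip fg=\E[fg]$ under the stationary law, with norm $\|\cdot\|$. Let $\cC f=f-\E f$, and let $\cH$ be the space of state functions with mean zero. The adjoint of $P$ is the time reversal $(P^*f)(s)=\E[f(s_{-1})\mid s_0=s]$. Both operators have norm one and preserve $\cH$. In the aperiodic case their spectral radius on $\cH$ is below one. Inverses such as $(I-P)^{-1}$ and power series in these operators are taken on $\cH$.

The TD error of a fixed value function $V$ splits into three orthogonal parts:
\[
\delta^V=r+\gamma V(s')-V(s)=\E\delta^V+B_V(s)+\xi_V(s,a,s').
\]
Here $B_V=\cC(R+\gamma PV-V)$ is the centered Bellman error and $\xi_V=\delta^V-\E[\delta^V\mid s]$ is the TD noise. We write
\[
\MS(V)=\|B_V\|^2,\qquad \sigma(V)=\|\xi_V\|,\qquad \sigma_\pi=\sigma(V^\pi).
\]
Since $B_V=(I-\gamma P)\cC(V^\pi-V)$, the MSCBE is equivalent to the error in relative values:
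\begin{equation}\label{eq:equiv}
(1-\gamma)\|\cC(V-V^\pi)\|\le\|B_V\|\le(1+\gamma)\|\cC(V-V^\pi)\|.
\end{equation}

Call a function $\xi$ of a transition a \emph{noise} if $\E[\xi\mid s]=0$. The operator $\cN f=f(s')-(Pf)(s)$ maps state functions to noises, and
\begin{equation}\label{eq:noise}
\|\cN f\|^2=\|f\|^2-\|Pf\|^2,\qquad
\cN^*\xi=\E[\xi\mid s'=\cdot\,]\in\cH,\qquad
\xi_{V+f}=\xi_V+\gamma\cN f.
\end{equation}

\subsection{Bellman Error Centering}

Let $V_\theta(s)=\theta^\top\phi(s)$, $\phi_t=\phi(s_t)$ and $\delta_t=r_{t+1}+\gamma V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)$. On-policy CTD \citep{chen2025} is
\begin{align}
\theta_{t+1}&=\theta_t+\alpha_t(\delta_t-\omega_t)\phi_t,\label{eq:theta}\\
\omega_{t+1}&=\omega_t+\beta_t(\delta_t-\omega_t),\qquad\omega_0=0.\label{eq:omega}
\end{align}
In the tabular case the features are the indicators of the states, we write $V_t$ for $V_{\theta_t}$, and the algorithm is VRC. The \emph{centered TD fixpoint} solves $\E[\phi B_{V_\theta}]=0$. In the tabular case it is $V^\pi$ up to a constant.

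SRC replaces $\delta_t$ by $r_{t+1}$ in \eqref{eq:omega}. If $|r|\le1$, $V_0=0$ and $\alpha_t,\beta_t\in[0,1]$, induction shows that tabular SRC satisfies
\begin{equation}\label{eq:src}
\max_s|V_t(s)|\le\frac2{1-\gamma}
\end{equation}
at all times and on every trajectory. Tabular TD obeys the same bound.

\section{Centering Along a Trajectory}

\subsection{Centering Rules}

A \textbf{centering rule} is a sequence $w_1\ge w_2\ge\dots\ge0$ with sum one. It replaces \eqref{eq:omega} by
\begin{equation}\label{eq:rule}
\omega_t=\sum_{k=1}^t w_k\delta_{t-k}.
\end{equation}
A constant $\beta_t=\beta\in(0,1]$ gives the \emph{exponential rule} $w_k=\beta(1-\beta)^{k-1}$. A sliding window has $w_k=1/n$ for $k\le n$. Put $\bar w_k=\sum_{j\ge k}w_j$ and $W(z)=\sum_{k\ge1}w_kz^k$, and define
\[
\sum_{k\ge0}u_kz^k=\frac1{1-W(z)},\qquad U=\sum_{k\ge1}u_k^2\in(0,\infty].
\]
The number $u_k$ is the probability that a renewal process with step law $w$ visits $k$. Hence $u_0=1$ and $w_k\le u_k\le1$. For the exponential rule, $1/(1-W)=1+\beta z/(1-z)$, so $u_k=\beta$ for all $k\ge1$.

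To see the role of $u$, put $e_t=\delta_t-\omega_t$. Then \eqref{eq:omega} reads $\omega_t=\sum_{k=1}^t\beta_{t-k}e_{t-k}$, while \eqref{eq:rule} reads $\omega_t=\sum_{k=1}^tu_ke_{t-k}$. So $U<\infty$ is the time-invariant counterpart of $\sum_t\beta_t^2<\infty$. The following test is the classical Fourier argument of \citet{chung1951}.

\begin{lemma}\label{lem:power}
If $w_k=O(k^{-3/2})$, then $U=\infty$. If $w_k\ge ck^{-p}$ for all $k$, with $c>0$ and $p<3/2$, then $U<\infty$.
\end{lemma}

\begin{proof}
By Parseval's identity, $1+U=\lim_{\varrho\uparrow1}\frac1\pi\int_0^\pi|1-W(\varrho e^{ix})|^{-2}dx$. In the first case,
\[
|1-W(e^{ix})|\le\sum_kw_k\min(2,kx)=O(x^{1/2}),
\]
and Fatou's lemma gives $U=\infty$. In the second case, uniformly in $\varrho$,
\[
\operatorname{Re}\bigl(1-W(\varrho e^{ix})\bigr)=\sum_kw_k(1-\varrho^k\cos kx)\ge\sum_{\pi/2\le kx\le3\pi/2}w_k\ge c'x^{p-1}.
\]
The integrals stay bounded because $2(p-1)<1$.
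\end{proof}

\subsection{The Fixpoint Along a Trajectory}

For a frozen $V$, the expected centered TD error at a state is
\[
h(V)(s)=\E\Bigl[\delta^V_0-\sum_{k\ge1}w_k\delta^V_{-k}\Bigm|s_0=s\Bigr].
\]
This map is affine, and we write $h(V)=h(0)-\cA V$. Define an operator from noises to $\cH$ by
\[
\cK=\sum_{k\ge1}u_k(P^*)^{k-1}\cN^*.
\]
Part (ii) below extends the Dirichlet-form identity for TD used by \citet{ollivier2018}.

\begin{lemma}\label{lem:fix}
For every centering rule and every problem:
\begin{enumerate}
\item[(i)] $h(V)=(I-W(P^*))(B_V-\cK\xi_V)$. In particular, $h(V)\in\cH$ and $\cA\mathbf 1=0$.
\item[(ii)] For a state function $f$, let $v_k=\frac12\E(f(s_k)-f(s_0))^2$. Then
\begin{equation}\label{eq:form}
\ip f{\cA f}=\gamma v_1+\sum_{k\ge1}(w_k-\gamma w_{k+1})v_k\ \ge\ \gamma v_1+(1-\gamma)\sum_{k\ge1}w_kv_k.
\end{equation}
\item[(iii)] The operator $\cA$ is invertible on $\cH$. The unique zero $V_w$ of $h$ in $\cH$ is the unique solution in $\cH$ of
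\begin{equation}\label{eq:fix}
B_V=\cK\xi_V.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The constant $\E\delta^V$ cancels because the weights sum to one. By the Markov property, for $k\ge1$,
\[
\E[\delta^V_{-k}\mid s_0=\cdot\,]-\E\delta^V=(P^*)^kB_V+(P^*)^{k-1}\cN^*\xi_V.
\]
Thus $h(V)=(I-W(P^*))B_V-\sum_kw_k(P^*)^{k-1}\cN^*\xi_V$. Now use $(1-W(z))\sum_{k\ge1}u_kz^{k-1}=\sum_{k\ge1}w_kz^{k-1}$.

(ii) With $f_k=f(s_k)$,
\[
\ip f{\cA f}=\sum_kw_k\E\bigl[f_0(f_0-\gamma f_1-f_{-k}+\gamma f_{1-k})\bigr].
\]
Substituting $\E[f_0f_{\pm k}]=\|f\|^2-v_k$ gives $\gamma v_1+\sum_kw_k(v_k-\gamma v_{k-1})$. The equality in \eqref{eq:form} follows from $v_0=0$, and the inequality from $w_{k+1}\le w_k$.

(iii) By irreducibility, $v_1>0$ unless $f$ is constant. So $\cA$ is injective, and hence invertible, on $\cH$. The factor $I-W(P^*)$ in (i) has the inverse $\sum_ku_k(P^*)^k$ on $\cH$.
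\end{proof}

We call $V_w$ the \textbf{trajectory fixpoint}. The centered fixpoint solves $B_V=0$. The extra term in \eqref{eq:fix} arises because the baseline contains the noise of the transitions that led to the current state. This is akin to the double-sampling bias of the residual gradient method \citep{baird1995}.

\section{Proof of Convergence Along a Trajectory}

This section shows that the algorithm does converge to the trajectory fixpoint. The proof adapts the usual averaging argument \citep{kushner2003} to a baseline with unbounded memory.

\begin{theorem}[Convergence]\label{thm:conv}
Consider \eqref{eq:theta} and \eqref{eq:rule} with any features and any centering rule. Let $\alpha_t>0$ be deterministic and nonincreasing, with
\[
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\eta_t:=\sum_{k=1}^t\bar w_k\alpha_{t-k}\to0.
\]
Then $\E[\phi\,h(V_\theta)]=0$ has a solution $\theta_*$, and $\cC V_{\theta_t}\to\cC V_{\theta_*}$ with probability one. In the tabular case the limit is $V_w$.
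\end{theorem}

The condition $\eta_t\to0$ separates the two time scales. For the exponential rule it follows from $\alpha_t\to0$. If $\bar w_k=O(k^{-a})$ for some $a>0$, it holds for $\alpha_t=1/(t+1)$.

\begin{proof}
Here $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ do not depend on time or on the block length $\ell$ used below.

Write $\E[\phi\,h(V_\theta)]=b-A\theta$. Let $\cZ=\{\theta:V_\theta\text{ is constant}\}$, and let $Q$ be the orthogonal projection onto $\cZ^\perp$. By Lemma~\ref{lem:fix}, $A$ vanishes on $\cZ$, the vector $b-A\theta$ lies in $\cZ^\perp$, and $x^\top Ax\ge c|x|^2$ on $\cZ^\perp$. Hence there is a unique solution $\theta_*\in\cZ^\perp$. Put
\[
x_t=Q\theta_t-\theta_*,\qquad M_t=1+\max_{j\le t}|x_j|.
\]
We must show that $x_t\to0$.

First, we remove the old parameters from the baseline. Let $\delta_j(\theta)$ be the TD error of transition $j$ evaluated at $\theta$, and let
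\[
\hat e_t(\theta)=\sum_{k=1}^tw_k\bigl(\delta_t(\theta)-\delta_{t-k}(\theta)\bigr).
\]
This depends only on $Q\theta$, so $|\hat e_t(\theta_t)|\le CM_t$. For $e_t=\delta_t-\omega_t$ we have
\[
e_t-\hat e_t(\theta_t)=\bar w_{t+1}\delta_t(\theta_t)+\sum_{k=1}^tw_k\bigl(\delta_{t-k}(\theta_t)-\delta_{t-k}(\theta_{t-k})\bigr).
\]
Use $|\delta_t(\theta_t)|\le C(1+|\theta_t-\theta_0|)$ and $|\theta_t-\theta_{t-k}|\le C\sum_{j=1}^k\alpha_{t-j}|e_{t-j}|$, and exchange the sums. This gives
\[
|e_t-\hat e_t(\theta_t)|\le C\bar w_{t+1}+C\eta_t\max_{j<t}|e_j|.
\]
Eventually $C\eta_t\le\frac12$, so induction yields $|e_t|\le CM_t$ with a larger $C$. Consequently
\begin{equation}\label{eq:sa}
|x_{t+1}-x_t|\le C\alpha_tM_t,\qquad x_{t+1}=x_t+\alpha_t\bigl(b_t-A_tx_t+o(1)M_t\bigr),
\end{equation}
where the bounded quantities $A_t,b_t$ are defined by $b_t-A_tx=Q\phi_t\hat e_t(\theta_*+x)$.

Next, we average. Let $Y_t$ be a finite irreducible Markov chain and let $F$ have stationary mean zero. Then $\sum_t\alpha_tF(Y_t)$ converges almost surely. Indeed, the Poisson equation writes $F(Y_t)$ as a bounded martingale difference plus a term $G(Y_t)-G(Y_{t+1})$. The first series converges since $\sum\alpha_t^2<\infty$, and the second by summation by parts.

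Fix a small $\ell>0$. From some time on, cut the time axis into blocks $[t_j,t_{j+1})$ whose step-size sums $\ell_j$ lie in $[\ell,2\ell]$. The terms of $A_t,b_t$ with lag $k\le K$ are functions of the last $K+1$ transitions, which form a finite irreducible chain. The remaining terms have size at most $C\bar w_{K+1}$. Without truncation, the stationary means of $A_t$ and $b_t$ are $A$ and $0$. Applying the fact above for each $K$, and then letting $K\to\infty$, shows that almost surely
\[
\sum_{t_j\le t<t_{j+1}}\alpha_t(A_t-A)\to0,\qquad\sum_{t_j\le t<t_{j+1}}\alpha_tb_t\to0.
\]

By \eqref{eq:sa}, within a block $M_t\le2M_{t_j}$ and $|x_t-x_{t_j}|\le C\ell M_{t_j}$. Therefore, for all large $j$,
\[
|x_{t_{j+1}}|\le|(I-\ell_jA)x_{t_j}|+C\ell^2M_{t_j}\le(1-c\ell)|x_{t_j}|+C\ell^2M_{t_j}.
\]
Since $M_t$ is nondecreasing, iteration gives $\limsup_t|x_t|/M_t\le C\ell$. As $\ell$ is arbitrary, $|x_t|/M_t\to0$. If $M_t$ were unbounded, this ratio would tend to one along the times at which $|x_t|$ sets a record. So $M_t$ is bounded and $x_t\to0$.
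\end{proof}

If the transitions are drawn independently from the stationary law, the same proof applies with $h(V)=B_V$. Every centering rule then converges to the centered TD fixpoint. The errors found below therefore cannot be seen in the sampling model of \citet{chen2025}.

\section{Proof of the Exact Worst-Case Error}

This section measures the error of the tabular limit $V_w$, first over all problems and then on a given chain. By \eqref{eq:fix}, if either $\sigma_\pi$ or $\sigma(V_w)$ is zero, then $V_w=\cC V^\pi$ and both are zero. Such problems are omitted from the ratios below.

\begin{theorem}[Worst case of every rule]\label{thm:main}
For every centering rule and every $\gamma\in(0,1)$, with suprema over all problems,
\begin{equation}\label{eq:exact}
\sup\frac{\MS(V_w)}{\sigma^2(V_w)}=U
\end{equation}
and
\begin{equation}\label{eq:true}
(1-W(\gamma))^2\,U\le\sup\frac{\MS(V_w)}{\sigma_\pi^2}\le\frac{2U}{1-\gamma}.
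\end{equation}
The error $\|\cC(V_w-V^\pi)\|$ is bounded over all problems with $|r|\le1$ if and only if $U<\infty$. For $w_k=\Theta(k^{-p})$ with $p>1$, this holds if and only if $p<3/2$.
\end{theorem}

\begin{proof}
First, we bound $\cK$. For $g\in\cH$, the Cauchy--Schwarz inequality and \eqref{eq:noise} give
\[
\|\cK^*g\|\le\sum_{k\ge1}u_k\|\cN P^{k-1}g\|
\le\sqrt U\Bigl(\sum_{k\ge1}\bigl(\|P^{k-1}g\|^2-\|P^kg\|^2\bigr)\Bigr)^{1/2}\le\sqrt U\,\|g\|.
\]
Hence $\|\cK\|^2\le U$, and \eqref{eq:fix} gives the upper bound in \eqref{eq:exact}.

Second, we compare the two noise levels. Let $f=V_w-V^\pi$, and let $v_k$ be as in Lemma~\ref{lem:fix}. Then $\cA f=h(V^\pi)$. The TD error $\delta^\pi$ of $V^\pi$ is a noise, so $\E[f(s_j)\delta^\pi_j]=0$ for every $j$. Thus
\begin{align*}
\ip f{\cA f}&=-\sum_kw_k\E\bigl[(f(s_0)-f(s_{-k}))\delta^\pi_{-k}\bigr]\\
&\le\sum_kw_k\sigma_\pi\sqrt{2v_k}
\le(1-\gamma)\sum_kw_kv_k+\frac{\sigma_\pi^2}{2(1-\gamma)}.
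\end{align*}
Comparison with \eqref{eq:form} gives $2\gamma v_1\le\sigma_\pi^2/(1-\gamma)$. Also $\|\cN f\|^2\le2v_1$, because $(Pf)(s)$ is the best predictor of $f(s')$ from $s$. By \eqref{eq:noise},
\[
\sigma^2(V_w)\le2\sigma_\pi^2+2\gamma^2\|\cN f\|^2\le\frac{2\sigma_\pi^2}{1-\gamma}.
\]
This proves the upper bound in \eqref{eq:true}.

Third, we construct the worst case. The \emph{shift register} of length $L$ has states $s=(z_1,\dots,z_L)\in\{\pm1\}^L$. At each step a fair sign $\zeta$ is drawn. The reward is $\zeta$ and the next state is $(\zeta,z_1,\dots,z_{L-1})$. The chain is irreducible and aperiodic, $d$ is uniform, $V^\pi=0$ and $\sigma_\pi=1$. Define
\[
\kappa=\Bigl(\sum_{i=0}^L\gamma^iu_i\Bigr)^{-1},\qquad
c_j=-\kappa\sum_{i=j}^L\gamma^{i-j}u_i,\qquad
V=\sum_{j=1}^Lc_jz_j,
\]
with $c_{L+1}=0$. Then $1+\gamma c_1=\kappa$ and $\gamma c_{j+1}-c_j=\kappa u_j$. Hence
\[
\delta^V=\kappa\zeta+\kappa\sum_{j=1}^Lu_jz_j,\qquad \xi_V=\kappa\zeta,\qquad B_V=\kappa\sum_{j=1}^Lu_jz_j.
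\]
Viewing the coordinates as state functions, we have $\cN^*\zeta=z_1$, $P^*z_j=z_{j+1}$ for $j<L$, and $P^*z_L=0$. So $\cK\xi_V=B_V$, which means $V=V_w$. The coordinates are orthonormal, so
\begin{equation}\label{eq:register}
\MS(V_w)=\kappa^2\sum_{j=1}^Lu_j^2,\qquad\sigma(V_w)=\kappa\ge1-W(\gamma)>0.
\end{equation}
Letting $L\to\infty$ proves both lower bounds.

Finally, the shift register has $|r|=1$, and $|r|\le1$ always implies $\sigma_\pi\le1/(1-\gamma)$. The last two claims now follow from \eqref{eq:equiv}, \eqref{eq:true}, \eqref{eq:register} and Lemma~\ref{lem:power}.
\end{proof}

The shift register shows the mechanism. Learning makes $e_t=\delta_t-\omega_t$ unpredictable from the state. If the state records a long stretch of the past, then $e_t$ behaves like white noise over that stretch. The exponential baseline $\beta\sum_{j<t}e_j$ then behaves like a random walk, and the value table learns to follow it.

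Weights generated by a finite-dimensional, time-invariant linear recursion decay exponentially once they are summable. So every centering rule of this kind has $U=\infty$. For the exponential rule we can say exactly how the error depends on the chain. Let
\[
\tau=\max_{g\in\cH,\ \|g\|=1}\Bigl(1+2\sum_{k\ge1}\ip g{P^kg}\Bigr)
\]
be the largest integrated autocorrelation time. For a reversible chain with second largest eigenvalue $\lambda_2$, it equals $(1+\lambda_2)/(1-\lambda_2)$.

\begin{theorem}[Worst case on every chain]\label{thm:chain}
Consider the exponential rule with any $\beta\in(0,1]$. Fix the transitions and the policy of a problem with at least two states. With suprema over reward functions,
\[
\sup_r\frac{\MS(V_w)}{\sigma^2(V_w)}=\beta^2\tau,\qquad
\Bigl(\frac{1-\gamma}{1-\gamma+2\gamma\beta}\Bigr)^2\beta^2\tau\le\sup_r\frac{\MS(V_w)}{\sigma_\pi^2}\le\beta^2\tau.
\]
\end{theorem}

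\begin{proof}
Here $\cK^*=\beta\cN(I-P)^{-1}$. For $g\in\cH$ and $f=(I-P)^{-1}g$,
\[
\|\cN f\|^2=\ip{f-Pf}{f+Pf}=\|g\|^2+2\sum_{k\ge1}\ip g{P^kg}.
\]
This is the variance formula of \citet{gordin1978}. It gives $\|\cK\|^2=\beta^2\tau$, so by \eqref{eq:fix} the first ratio is at most $\beta^2\tau$. Let $\xi$ be a unit noise at which $\cK$ attains its norm, and take the reward $r=\xi+(\cK\xi)(s)$. Then $V=0$ has $\xi_V=\xi$ and $B_V=\cK\xi$. So $V_w=0$, and the ratio equals $\beta^2\tau$.

For the second claim, take any reward and put $\xi=\xi_{V_w}$. By \eqref{eq:noise} and \eqref{eq:fix},
\begin{equation}\label{eq:twonoises}
\xi_{V^\pi}=\xi+\gamma\cN(I-\gamma P)^{-1}\cK\xi.
\end{equation}
For $p\in[0,1]$, let $f_p=(I-\gamma P)^{-1}(I-pP^*)^{-1}\cN^*\xi$. Then
\begin{equation}\label{eq:positive}
\begin{split}
\ip\xi{\cN f_p}&=\ip{(I-\gamma P)f_p}{(I-pP)f_p}\\
&=\|f_p\|^2-(\gamma+p)\ip{f_p}{Pf_p}+\gamma p\|Pf_p\|^2\\
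&\ge(\|f_p\|-\gamma\|Pf_p\|)(\|f_p\|-p\|Pf_p\|)\ge0.
\end{split}
\end{equation}
For $p=1$, insert $2\ip{f_1}{Pf_1}\le\|f_1\|^2+\|Pf_1\|^2$ in the middle line. This gives $\ip\xi{\cN f_1}\ge\frac{1-\gamma}2\|\cN f_1\|^2$, and hence $\|\cN f_1\|\le2\|\xi\|/(1-\gamma)$. Equation \eqref{eq:twonoises} reads $\xi_{V^\pi}=\xi+\gamma\beta\cN f_1$. Therefore
\[
\sigma(V_w)\le\sigma_\pi\le\Bigl(1+\frac{2\gamma\beta}{1-\gamma}\Bigr)\sigma(V_w),
\]
and the second claim follows from the first.
\end{proof}

A safe rule needs a long tail, but it can still put much of its weight on recent data. Define the \emph{half-life} of a rule as the least $n$ with $w_1+\dots+w_n\ge\frac12$. We mix exponential rules over a beta distribution of rates, in the way that \citet{granger1980} generated long memory in time series.

\begin{theorem}[A rule of optimal order]\label{thm:best}
Let $Y\sim\mathrm{Beta}(\frac14,\frac34)$, $\beta\in(0,1]$ and $w_k=\E[\beta Y(1-\beta Y)^{k-1}]$. This rule has $U\le\beta/5$, and on every problem
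\[
\MS(V_w)\le\frac\beta5\,\sigma_\pi^2.
\]
For $n\ge15$, the infimum of $U$ over all centering rules with half-life at most $n$ lies in $[\frac1{4n},\frac3n]$.
\end{theorem}

\begin{proof}
A mixture of centering rules is a centering rule. Let $Y'\sim\mathrm{Beta}(\frac34,\frac54)$. In rising factorials, $\E Y^k=(\frac14)_k/k!$ and $\E (Y')^k=(\frac34)_k/(k+1)!$. The binomial series and analytic continuation then give, for $x\ge0$,
\begin{equation}\label{eq:beta}
\E\frac1{1+xY}=(1+x)^{-1/4},\qquad(1+x)^{1/4}=1+\frac x4\,\E\frac1{1+xY'}.
\end{equation}
Take $x=\beta z/(1-z)$. The first identity says that $1-W(z)=(1+x)^{-1/4}$. The second then gives
\[
u_k=\frac\beta4\,\E(1-\beta Y')^{k-1},\qquad k\ge1.
\]
With an independent copy $Y''$ of $Y'$, summing a geometric series yields
\[
\frac U\beta=\frac1{16}\,\E\frac1{Y'+Y''-\beta Y'Y''}.
\]
This increases with $\beta$. At $\beta=1$ we have $u_k=(\frac14)_k/k!$. Gauss's formula $\sum_{k\ge0}((a)_k/k!)^2=\Gamma(1-2a)/\Gamma(1-a)^2$, valid for $a<\frac12$, shows that
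\[
U/\beta\le\sqrt\pi/\Gamma(3/4)^2-1=0.1803\ldots<1/5.
\]

Next, $\cK=\frac\beta4\E[(I-pP^*)^{-1}]\cN^*$ with $p=1-\beta Y'$. By \eqref{eq:twonoises} and \eqref{eq:positive}, which hold for any rule, $\ip{\xi_{V_w}}{\xi_{V^\pi}}\ge\sigma^2(V_w)$. So $\sigma(V_w)\le\sigma_\pi$, and the error bound follows from \eqref{eq:exact}.

Finally, $(1-y)^n\le1/(1+ny)$ on $[0,1]$, so \eqref{eq:beta} gives $\bar w_{n+1}\le(1+n\beta)^{-1/4}$. The choice $\beta=15/n$ has half-life at most $n$ and $U\le3/n$. Conversely, every rule with half-life at most $n$ has $U\ge\sum_{k\le n}w_k^2\ge1/(4n)$.
\end{proof}

\section{Proof of the Lower Bound without Time-Scale Separation}\label{sec:clock}

VRC is commonly run with two constant step sizes, and the baseline may have the smaller one \citep{naik2024}. This section shows that the error of $V_w$ appears in that regime too. The proof does not assume that the iterates converge.

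Given a problem $\cM$ with state set $X$, the \emph{clocked problem} $\cM_m$ has states $(i,x)\in\mathbb Z_m\times X$. The counter $i$ advances by one at each step, while $x$ and the reward evolve as in $\cM$. If $\cM$ is aperiodic, then $\cM_m$ is irreducible with period $m$. Its value function is $V^\pi(x)$.

\begin{theorem}[Arbitrary step sizes]\label{thm:clock}
Fix a centering rule and an aperiodic problem $\cM$ with uniform $d$ and trajectory fixpoint $V_w$. For every $\epsilon>0$, the following holds for all sufficiently large $m$. Run tabular \eqref{eq:theta} and \eqref{eq:rule} on $\cM_m$ from $V_0=0$, with any deterministic nonincreasing step sizes $\alpha_t>0$ such that $\sum_t\alpha_t=\infty$. Then
\[
\limsup_{t\to\infty}\E\,\MS(V_t)\ge\MS(V_w)-\epsilon.
\]
\end{theorem}

\begin{proof}
Let $m\ge2$. By symmetry we may start the counter at zero. Let $J$ be the limit superior. We may assume $J\le\MS(V_w)$. The constants $C$ and $\rho\in(0,1)$ depend only on $\cM$, $\gamma$ and $w$, and satisfy $\sum_{x'}|P^k(x,x')-d_{x'}|\le C\rho^k$ for all $x$ and $k$.

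Let $Z_t=\max V_t-\min V_t$. Each state of $\cM_m$ has mass $1/(m|X|)$, so \eqref{eq:equiv} gives
\begin{equation}\label{eq:span}
\limsup_t\E Z_t\le C\sqrt m.
\end{equation}
Each $V_t$ takes finitely many values, so also $\sup_t\E Z_t<\infty$.

Let $f_t=V_t(t\bmod m,\cdot)$ be the row of the table in use at time $t$. It is zero for $t<m$. Otherwise it was last changed in step $t-m$, so it is determined by the trajectory up to $x_{t-m+1}$. The rows of $V_t$ are $f_t,\dots,f_{t+m-1}$, and
\[
\delta_t=r_{t+1}+\gamma f_{t+1}(x_{t+1})-f_t(x_t).
\]
Write $f_t=\mu_t\mathbf 1+g_t$ with $g_t\in\cH$. Then $\max_x|g_t(x)|\le Z_t$ and $|\mu_{t+1}-\mu_t|\le Z_t$. The deterministic functions $\bar g_t(x)=\E[g_t(x)]$ form a bounded sequence in $\cH$.

Fix $\psi\in\cH$ with $\|\psi\|\le1$, and put $q_t=\E[\psi(x_t)(\delta_t-\omega_t)]$. Let $\bar q_t$ be the same expression with every $f_j$ replaced by $\bar g_j$.

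First, we compare $q_t$ with $\bar q_t$. Let $m\le j\le t+1$ and condition on the trajectory up to $x_{j-m+1}$. This fixes $g_j$ and leaves the pair $(x_j,x_t)$ within $C\rho^m$ of its unconditional law in total variation. Since $g_j-\bar g_j$ has expectation zero,
\[
\bigl|\E[\psi(x_t)(g_j-\bar g_j)(x_j)]\bigr|\le C\rho^m\E Z_j.
\]
Next, $\mu_j=\sum_{i<j}(\mu_{i+1}-\mu_i)$, and the $i$th difference is either zero or determined by the trajectory up to $x_{i-m+2}$. Since $\psi$ has mean zero,
\[
\bigl|\E[\psi(x_t)\mu_j]\bigr|\le C\rho^m\sum_{i=0}^t\rho^{t-i}\E Z_i.
\]
Both bounds are trivial for $j<m$. Summing them over the terms of $\delta_t-\omega_t$, whose weights are summable, and using \eqref{eq:span}, we obtain
\begin{equation}\label{eq:decouple}
\limsup_t|q_t-\bar q_t|\le C\sqrt m\,\rho^m.
\end{equation}

Second, we average over time. Write $[y]_T=\sum_{t<T}\alpha_ty_t/\sum_{t<T}\alpha_t$. The update rule gives
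\[
\sum_{t<T}\alpha_tq_t=\E\sum_{i,x}\psi(x)V_T(i,x).
\]
Uniformity of $d$ gives $\sum_x\psi(x)=0$. So the right side is at most $Cm\E Z_T$ in absolute value, and $[q]_T\to0$.

Choose a sequence of $T$, independent of $\psi$, along which $[\bar g]_T$ converges to some $g\in\cH$. Summation by parts shows that every fixed time shift of $\bar g$ has the same limiting average, since $\bar g$ is bounded and $\alpha$ is nonincreasing. By stationarity, the term of $\bar q_t$ with lag $k$ is, for $t\ge k$, an affine function of $(\bar g_{t-k},\bar g_{t-k+1})$ that does not depend on $t$. Dominated convergence over $k$ then gives $[\bar q]_T\to\ip\psi{h(g)}$. As $\psi$ is arbitrary, \eqref{eq:decouple} yields $\|h(g)\|\le C\sqrt m\rho^m$. By Lemma~\ref{lem:fix}(iii),
\begin{equation}\label{eq:close}
\|g-V_w\|\le C\sqrt m\,\rho^m.
\end{equation}

Finally, average the centered Bellman error of $V_t$ over the counter. The result is the centered Bellman error in $\cM$ of the mean row $\frac1m\sum_{j=0}^{m-1}f_{t+j}$. By Jensen's inequality,
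\[
\E\,\MS(V_t)\ge\MS\Bigl(\frac1m\sum_{j=0}^{m-1}\bar g_{t+j}\Bigr).
\]
Averaging over $t$ and applying Jensen's inequality again gives $J\ge\MS(g)$. The theorem follows from \eqref{eq:close}, because $\sqrt m\rho^m\to0$.
\end{proof}

\begin{corollary}\label{cor:vrc}
For all $\gamma\in(0,1)$, $\beta\in(0,1]$ and $K>0$, there is a finite irreducible problem with rewards $\pm1$ and $V^\pi=0$ such that on-policy tabular VRC, started at $V_0=0$, satisfies
\[
\limsup_t\E\,\MS(V_t)\ge K\quad\text{for every constant step size }\alpha>0.
\]
The same holds for every centering rule with $U=\infty$.
\end{corollary}

\begin{proof}
By \eqref{eq:register}, a long enough shift register has $\MS(V_w)\ge K+1$. Apply Theorem~\ref{thm:clock} with $\epsilon=1$.
\end{proof}

Together with \eqref{eq:src}, this separates the two algorithms that \citet{chen2025} distinguished. With constant step sizes in $(0,1]$, centering the reward has an error bound valid for all problems with $|r|\le1$. Centering the Bellman error has none.

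\section{Counterexample Studies}

This section computes the limit in three simple settings: reversible chains, a random walk, and a 4-state problem with one feature. All results are analytical. For the exponential rule on a reversible chain, $\cN^*\cN=I-P^2$, and so
\begin{equation}\label{eq:rev}
\cK\cN f=\beta(I+P)f,\qquad f\in\cH.
\end{equation}

\begin{lemma}[Centering shortens the horizon]\label{lem:horizon}
Let the chain be reversible and let the reward depend only on the current state. For the exponential rule,
\[
V_w=\frac1{1+\gamma\beta}(I-\gamma'P)^{-1}\cC R,\qquad\gamma'=\frac{\gamma(1-\beta)}{1+\gamma\beta}.
\]
\end{lemma}

\begin{proof}
Here $\xi_V=\gamma\cN V$. By \eqref{eq:rev}, equation \eqref{eq:fix} becomes $\cC R+\gamma PV-V=\gamma\beta(I+P)V$. Solve for $V$.
\end{proof}

Up to scale and offset, the algorithm thus learns the value function of a smaller discount factor. For $\gamma=0.99$ and $\beta=0.05$, the horizon $1/(1-\gamma')$ is about $9.6$ instead of $100$. The proofs of Lemma~\ref{lem:fix}, Theorem~\ref{thm:conv} and Lemma~\ref{lem:horizon} do not use $\gamma<1$. So on these problems differential TD with a constant $\beta$ and vanishing $\alpha_t$ learns discounted values, with $\gamma'=(1-\beta)/(1+\beta)$.

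When rewards depend on transitions, the error can grow linearly with the number of states.

\begin{lemma}[Random walk]\label{lem:walk}
Consider a walk on $\{1,\dots,n\}$ that steps left or right with probability $\frac12$ each and stays put when the step is blocked. Let $r=s'-s$, $y(s)=s-\frac{n+1}2$ and $\nu=1-\gamma+2\gamma\beta$. For the exponential rule and every state $s$,
\[
|V^\pi(s)|\le\frac1{2(1-\gamma)},\qquad\Bigl|V_w(s)+\frac{2\beta}\nu\,y(s)\Bigr|\le\frac1{2(1-\gamma)}.
\]
\end{lemma}

\begin{proof}
The matrix $P$ is symmetric, and $R=(P-I)y\in\cH$ satisfies $|R|\le\frac12$. This gives the first bound. Since $\xi_V=\cN(y+\gamma V)$, equations \eqref{eq:fix} and \eqref{eq:rev} give
\[
GV_w=-2\beta y+(1-\beta)R,\qquad G=(1+\gamma\beta)I-\gamma(1-\beta)P.
\]
Also $Gy=\nu y-\gamma(1-\beta)R$. Hence $G(V_w+\frac{2\beta}\nu y)=\frac{(1-\beta)(1-\gamma)}\nu R$. The maximum norm of $G^{-1}$ is at most $1/\nu$, and $\nu\ge1-\gamma$.
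\end{proof}

The true values are bounded independently of $n$, while the learned values form a ramp with a fixed slope. The slope is not linear in $\beta$. So the usual extrapolation between the rates $\beta$ and $2\beta$ \citep{huo2022,kwon2024} also leaves an error that grows with $n$.

The last example shows that the safe rules of Theorem~\ref{thm:main} lose their guarantee under function approximation.

\begin{lemma}[4-state counterexample]\label{lem:features}
For every centering rule, every $\gamma\in(0,1)$ and every $K>0$, there is a 4-state problem with rewards $\pm1$ and $V^\pi=0$, and a single feature with $|\phi|\le2$ and $\mathrm{Var}(\phi)\ge1$, such that the limit in Theorem~\ref{thm:conv} has $\|\cC V_{\theta_*}\|\ge K$. The centered TD fixpoint is $\theta=0$.
\end{lemma}

\begin{proof}
The state is $(x,y)\in\{\pm1\}^2$. At each step $x'$ is a fresh fair sign and the reward is $x'$. Independently, $y'=y$ with probability $(1+\lambda)/2$, where $0<\lambda<1$. Let $\phi=y+\epsilon x$ with $0<\epsilon\le1$. Then $R=0$, which gives the claims about $V^\pi$ and the centered TD fixpoint.

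The only past reward correlated with the current state is the latest one, so $h(0)=-w_1x$. Hence
\[
\theta_*=\frac{\ip\phi{h(0)}}{\ip\phi{\cA\phi}}=-\frac{\epsilon w_1}{\ip\phi{\cA\phi}}.
\]
For $f=\phi$ and $k\ge1$ we have $v_k=\epsilon^2+1-\lambda^k$. By \eqref{eq:form} and dominated convergence, $\ip\phi{\cA\phi}\to\epsilon^2(1+\gamma w_1)$ as $\lambda\uparrow1$. So $|\theta_*|\to w_1/(\epsilon(1+\gamma w_1))$. Since $w_1>0$ and $\|\cC V_{\theta_*}\|\ge|\theta_*|$, it suffices to take $\epsilon$ small and then $\lambda$ close to one.
\end{proof}

\section{Conclusion and Future Work}

We have determined how far the on-policy guarantee for Bellman error centering extends to baselines with fixed nonincreasing weights. Convergence survives along a trajectory, but the limit changes. Its worst-case tabular error is governed by $\sum_{k\ge1}u_k^2$, which is infinite for exponential averages and sliding windows. Power laws slower than $k^{-3/2}$ restore a uniform bound for tables, and no centering rule restores it for linear features.

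Three directions remain open:

(1) nonlinear baselines, such as running medians, which our lower bounds do not cover;

(2) the effect of the trajectory fixpoint on the policies found by Q-learning and actor-critic methods;

(3) finite-time bounds for long-memory rules and for their approximations by finitely many exponential averages.

\section{Impact Statement}

This work is theoretical. It identifies a way in which a common RL technique can return wrong values while appearing stable.

\begin{thebibliography}{16}

\bibitem[Antrobius and Zhang(2026)]{antrobius2026}
Antrobius, D. and Zhang, S. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.

\bibitem[Baird(1995)]{baird1995}
Baird, L. Residual algorithms: Reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}, pp.\ 30--37, 1995.

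\bibitem[Blaser et~al.(2026)]{blaser2026}
Blaser, E., Wang, J., and Zhang, S. Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. arXiv:2602.16629, 2026.

\bibitem[Chen et~al.(2025)]{chen2025}
Chen, X., Gong, Y., Yang, S., and Wang, W. Bellman error centering. arXiv:2502.03104, 2025.

\bibitem[Chung and Fuchs(1951)]{chung1951}
Chung, K.~L. and Fuchs, W.~H.~J. On the distribution of values of sums of random variables. \emph{Memoirs of the American Mathematical Society}, 6, 1951.

\bibitem[Gordin and Lif\v{s}ic(1978)]{gordin1978}
Gordin, M.~I. and Lif\v{s}ic, B.~A. The central limit theorem for stationary Markov processes. \emph{Soviet Mathematics Doklady}, 19:392--394, 1978.

\bibitem[Granger(1980)]{granger1980}
Granger, C.~W.~J. Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics}, 14:227--238, 1980.

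\bibitem[Huo et~al.(2022)]{huo2022}
Huo, D., Chen, Y., and Xie, Q. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.

\bibitem[Kushner and Yin(2003)]{kushner2003}
Kushner, H.~J. and Yin, G.~G. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[Kwon et~al.(2024)]{kwon2024}
Kwon, J., Dotson, L., Chen, Y., and Xie, Q. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067, 2024.

\bibitem[Naik et~al.(2024)]{naik2024}
Naik, A., Wan, Y., Tomar, M., and Sutton, R.~S. Reward centering. In \emph{Reinforcement Learning Conference}, 2024.

\bibitem[Ollivier(2018)]{ollivier2018}
Ollivier, Y. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

\bibitem[Sakha et~al.(2026)]{sakha2026}
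Sakha, M.~S., Kamalapurkar, R., and Meyn, S. Stability and sensitivity analysis of relative temporal-difference learning: Extended version. arXiv:2603.27874, 2026.

\bibitem[Schwartz(1993)]{schwartz1993}
Schwartz, A. A reinforcement learning method for maximizing undiscounted rewards. In \emph{International Conference on Machine Learning}, pp.\ 298--305, 1993.

\bibitem[Sutton and Barto(2018)]{sutton2018}
Sutton, R.~S. and Barto, A.~G. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem[Wan et~al.(2021)]{wan2021}
Wan, Y., Naik, A., and Sutton, R.~S. Learning and planning in average-reward Markov decision processes. In \emph{International Conference on Machine Learning}, pp.\ 10653--10662, 2021.

\end{thebibliography}

\end{document}
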